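\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Md}{\mathbb{M}_{d}}
\newcommand{\Sh}{\widehat{\mathcal{S}}_{B_{T}}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bfseries An elementary proof of strong consistency in long range dependence testing from discretely observed functional time series in manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruiz-Medina and Crujeiras \cite{RC25} study a spectral test for long range dependence (LRD) in functional time series observed with noise at random points of a manifold. Their main theorem states that the Hilbert--Schmidt norm of the plug--in test statistic diverges almost surely under the alternative. We give a short, self--contained proof of this theorem, under weaker assumptions and with a polynomial rate. A pathwise inequality bounds the norm from below in terms of a sum of squares of a scalar moving average. The mean and the variance of that sum are then estimated directly.
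\end{abstract}

\subsection*{Highlights}
\begin{itemize}
\item Least squares reconstruction preserves the spatial sample mean of the data. This identity replaces the analysis of the reconstruction error, and no spatial smoothness is required.
\item A binomial filter brings the problem to the time domain. No bias or variance asymptotics of periodogram operators are needed.
\end{itemize}

\section{Introduction}

Under short range dependence (SRD), the asymptotic theory of the weighted periodogram operator of a stationary functional time series is due to \cite{PT13}. Functional LRD is studied in \cite{LRS20} through the long--run covariance operator, and in \cite{RM22} through the singularity of the spectral density operator at frequency zero.

In the latter framework, a test of SRD against LRD for fully observed series in manifolds is proposed in \cite{RC24}. Its statistic integrates the weighted periodogram operator over a shrinking band of low frequencies. In \cite{RC25}, the functions are first reconstructed by series least squares (LS) from noisy values at random locations. The main result there, Theorem 3, is the almost sure (a.s.) divergence of the norm of the resulting plug--in statistic under the alternative, referred to as strong consistency.

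The argument in \cite{RC25} is the only earlier one for that theorem known to us. It starts from the series regression rates of \cite{Newey97}, and carries them through the functional Fourier transform, the periodogram and the weighted periodogram. They are then combined with the integrated variance theorem of \cite{RC24}, which rests on fourth order spectral bias asymptotics. Finally, the statistic is factorized by means of the inverse of its mean operator, and the Chebyshev inequality and the Borel--Cantelli lemma are applied.

This paper keeps only these last two tools. The statistic is a positive operator, and we evaluate its quadratic form at one function, chosen from the sampling design. What results is a low frequency sum of periodogram ordinates of the spatial sample means, essentially the averaged periodogram of \cite{Robinson94}. Up to negligible terms, this sum dominates a sum of squares of a binomial moving average. The same sum of squares serves for a whole dyadic block of sample sizes, so a rough variance bound gives an a.s. conclusion.

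The ingredients are classical. Residuals of a regression with an intercept sum to zero (see \cite{PS19} for such regressions in Monte Carlo integration). Measuring spectral mass by filtering and squaring, and computing variances by cumulants, are standard in time series analysis \cite{Brillinger81}. Using positivity to pass to a geometric subsequence is familiar from proofs of the strong law of large numbers, such as \cite{Etemadi81}. Our contribution is their combination in Lemma \ref{lem:path}. No result of the papers just cited is used in the proofs.

Section \ref{sec:method} describes the model and the statistic. Section \ref{sec:discrete} gives the assumptions and the reduction to a scalar series. The main theorem is stated in Section \ref{sec:asym} and discussed in Section \ref{sec:conc}. Appendix \ref{app:hyp} checks that the hypotheses of \cite{RC25} imply ours, and Appendix \ref{app:proofs} contains the proofs.

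\section{Methodological approach}
\label{sec:method}

Let $\Md$ be a compact connected two--point homogeneous space of dimension $d$, with Riemannian probability measure $\nu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^{2}(\Md,d\nu)$, $\|\cdot\|_{\mathcal S}$ for the Hilbert--Schmidt norm, $\|\cdot\|_{1}$ for the trace norm, and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive nonrandom constants, independent of the integers $T,n,m$ below.

Let $\{X_{t},\ t\in\mathbb Z\}$ be a centred, strictly stationary sequence of real, jointly measurable random fields on $\Md$, with $E\|X_{0}\|^{2}<\infty$.

\subsection{The testing problem}

In \cite{RC24,RC25}, the spectral density operator $\mathcal F_{\omega}$ acts on the $\ell$th eigenspace of the Laplace--Beltrami operator as multiplication by $f_{\ell}(\omega)$. The alternative is
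\[
H_{1}:\quad f_{\ell}(\omega)=M_{\ell}(\omega)|\omega|^{-\alpha(\ell)},\qquad
0<l_{\alpha}\le\alpha(\ell)\le L_{\alpha}<1/2,\quad \ell\in\mathbb N_{0}.
\]
The functions $M_{\ell}(\omega)$, which are the eigenvalues of a trace class operator $\mathcal M_{\omega}$, are continuous, positive and slowly varying at zero. Under the null hypothesis $H_{0}$, every $\alpha(\ell)$ vanishes, and the covariance operators satisfy $\sum_{\tau}\|\mathcal R_{\tau}\|_{1}<\infty$.

The eigenspace with $\ell=0$ consists of the constant functions. Thus $f_{0}$ is the spectral density of the spatial mean:
\begin{equation}\label{eq:a}
a_{t}=\int_{\Md}X_{t}\,d\nu,\qquad E[a_{t}a_{0}]=\int_{-\pi}^{\pi}e^{it\omega}f_{0}(\omega)\,d\omega .
\end{equation}

\subsection{LS reconstruction and the plug--in statistic}

For the functional sample size $T$, the data are
\[
Y_{t}(Z_{i})=X_{t}(Z_{i})+\varepsilon_{i,t},\qquad i=1,\dots,M,\quad t=0,\dots,T-1,
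\]
where $M=M(T)$. The locations $Z_{i}$ are drawn independently from $\nu$, and independently of $X$ (as is implicit in the random sampling model of \cite{RC25}). The errors are independent and identically distributed, with mean zero and variance $\sigma^{2}<\infty$. No relation between the designs for different values of $T$ is required.

Let $\phi_{1}\equiv1,\phi_{2},\dots,\phi_{k}$ be the first $k=k(T)$ real orthonormal Laplace--Beltrami eigenfunctions. Put $b=(\phi_{1},\dots,\phi_{k})'$, let $D$ be the $M\times k$ matrix with rows $b(Z_{i})'$, and let $\mathbf Y_{t}=(Y_{t}(Z_{i}))_{i\le M}$. The LS reconstruction is
\[
\widehat X_{t}(x)=b(x)'(D'D)^{-}D'\mathbf Y_{t},
\]
where $^{-}$ is the Moore--Penrose inverse. Its periodogram operator $\widehat{\mathcal P}_{\lambda}$ has kernel
\[
\frac1{2\pi T}\sum_{t,r=0}^{T-1}\widehat X_{t}(x)\widehat X_{r}(y)e^{-i\lambda(t-r)}.
\]

Throughout, $B_{T}=T^{-\beta}$ with $\beta\in(0,1)$. The weight $W\ge0$ vanishes outside $[-1,1]$ and has integral one, and $W^{(T)}(x)=B_{T}^{-1}\sum_{j\in\mathbb Z}W((x+2\pi j)/B_{T})$. By periodicity, the Fourier frequencies $2\pi j/T$, $0\le j<T$, may be represented by $\Lambda_{T}=(2\pi/T)\mathbb Z\cap(-\pi,\pi]$. The statistic of \cite{RC25} is
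\[
\Sh=\sqrt{B_{T}T}\int_{-\sqrt{B_{T}}/2}^{\sqrt{B_{T}}/2}
\Big[\frac{2\pi}{T}\sum_{\lambda\in\Lambda_{T}}W^{(T)}(\omega-\lambda)\widehat{\mathcal P}_{\lambda}\Big]\frac{d\omega}{\sqrt{B_{T}}}.
\]
Equivalently,
\begin{equation}\label{eq:S}
\Sh=\frac{2\pi}{\sqrt T}\sum_{\lambda\in\Lambda_{T}}w_{\lambda}\widehat{\mathcal P}_{\lambda},\qquad
w_{\lambda}=\int_{-\sqrt{B_{T}}/2}^{\sqrt{B_{T}}/2}W^{(T)}(\omega-\lambda)\,d\omega\in[0,1].
\end{equation}

\section{Results for discretely observed data}
\label{sec:discrete}

\subsection{Assumptions}

The following conditions involve only the scalar series (\ref{eq:a}) and the sizes of the sieve and the design.
\begin{itemize}
\item[(A1)] $f_{0}\in L^{2}([-\pi,\pi])$, and there are $c_{0}>0$ and $\eta\in[0,1/2)$ such that $f_{0}(\omega)\ge c_{0}|\omega|^{-\eta}$ for $0<|\omega|\le1$.
\item[(A2)] $Ea_{0}^{4}<\infty$, and $\kappa(t_{1},t_{2},t_{3})=\cum(a_{t_{1}},a_{t_{2}},a_{t_{3}},a_{0})$ belongs to $\ell^{2}(\mathbb Z^{3})$.
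\item[(A3)] $\sum_{T}\big(k(T)+\sqrt T\big)/M(T)<\infty$.
\end{itemize}
The hypotheses of \cite[Theorem 3]{RC25} imply (A1)--(A3) with $\eta>0$ (see Appendix \ref{app:hyp}).

\subsection{Reduction to a scalar series}

Define the spatial sample mean, its error, and a function of the design by
\[
y_{t}=\frac1M\sum_{i=1}^{M}Y_{t}(Z_{i}),\qquad e_{t}=y_{t}-a_{t},\qquad
g_{T}=\sum_{j=1}^{k}\Big(\frac1M\sum_{i=1}^{M}\phi_{j}(Z_{i})\Big)\phi_{j}.
\]
Let $\mathbf a_{T},\mathbf y_{T},\mathbf e_{T}$ be the vectors with entries $a_{t},y_{t},e_{t}$, $0\le t<T$. For integers $1\le m\le n$, consider the binomial moving average and its sum of squares,
\begin{equation}\label{eq:V}
u_{t}=\sum_{j=0}^{m}p_{j}a_{t+j},\qquad p_{j}=2^{-m}\binom mj,\qquad V_{n,m}=\sum_{t=0}^{n-1}u_{t}^{2}.
\end{equation}
Note that $V_{n,m}$ does not depend on $T$, the design or the noise. The gain of the filter is
\begin{equation}\label{eq:gain}
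\Big|\frac{1+e^{i\omega}}2\Big|^{m}=\cos^{m}(\omega/2)\le e^{-m\omega^{2}/8},\qquad|\omega|\le\pi.
\end{equation}
Only the case $m=n$ is needed for the main theorem.

\begin{lemma}\label{lem:path}
If $B_{T}\le1/16$ and $n+m\le T$, then, for every realization,
\begin{equation}\label{eq:path}
T^{1/4}\,\|g_{T}\|\,\|\Sh\|_{\mathcal S}^{1/2}\ \ge\ \sqrt{V_{n,m}}-|\mathbf e_{T}|-e^{-mB_{T}/128}|\mathbf a_{T}|.
\end{equation}
\end{lemma}

The proof uses the identity $\langle\widehat X_{t},g_{T}\rangle=y_{t}$, which holds even for singular designs, and the bound (\ref{eq:gain}) (see \ref{pf:path}).

\begin{lemma}\label{lem:design}
Under {\rm(A3)}, $\|g_{T}\|\to1$ and $T^{-1/4}|\mathbf e_{T}|\to0$ a.s., as $T\to\infty$.
\end{lemma}

Both limits come from the formula for the variance of a sample mean (see \ref{pf:design}).

\section{Asymptotic analysis of the test}
\label{sec:asym}

\subsection{Second and fourth order bounds}

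\begin{lemma}\label{lem:mom}
Under {\rm(A1)} and {\rm(A2)}, for $1\le m\le n$,
\[
E\,V_{n,m}\ge c\,n\,m^{(\eta-1)/2},\qquad \Var V_{n,m}\le C\,n^{3/2}m^{-1/2}.
\]
\end{lemma}

The first bound keeps only the frequencies $|\omega|\le m^{-1/2}$. The second follows from Parseval's identity and Jensen's inequality (see \ref{pf:mom}).

\subsection{Consistency}

\begin{theorem}\label{th:main}
Let $B_{T}=T^{-\beta}$, $\beta\in(0,1)$, and assume {\rm(A1)--(A3)} with $\eta>0$. Then
\[
\liminf_{T\to\infty}\,T^{-\eta/2}\|\Sh\|_{\mathcal S}>0\quad\mbox{a.s.}
\]
In particular, $\|\Sh\|_{\mathcal S}\to\infty$ a.s. under the hypotheses of {\rm\cite[Theorem 3]{RC25}}.
\end{theorem}

The proof applies Chebyshev's inequality to $V_{n,n}$ along the powers of two, and inserts the result in (\ref{eq:path}) (see \ref{pf:main}). A shorter filter gives the following refinement by the same argument (see \ref{pf:rate}).

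\begin{proposition}\label{pr:rate}
Assume {\rm(A1)--(A3)}, with $\eta=0$ allowed. For every $\theta\in(\beta,1)$,
\[
\liminf_{T\to\infty}\,T^{-[1-\theta(1-\eta)]/2}\|\Sh\|_{\mathcal S}>0\quad\mbox{a.s.}
\]
If $\eta>0$, then $\|\Sh\|_{\mathcal S}/\sqrt{B_{T}T}\to\infty$ a.s.
\end{proposition}

\begin{remark}\rm
The proof in \cite[Appendix B.7]{RC25} uses an operator norm bound for the inverse of a multiple of $E[\Sh]$. This operator has rank at most $k(T)$, so it has no inverse on $L^{2}(\Md,d\nu)$. Theorem \ref{th:main} shows that the conclusion holds without that step.
\end{remark}

\section{Concluding remarks}
\label{sec:conc}

Strong consistency does not require the restriction $l_{\alpha}>1/4$, Sobolev regularity of the data, or a balance between smoothness and memory. When $k(T)\asymp T^{\widetilde\alpha}$ and $M(T)\asymp T^{\gamma}$, the design condition (A3) reads $\gamma>\max\{3/2,\,1+\widetilde\alpha\}$. The only properties of the sieve that are used are that it is orthonormal and contains the constant function.

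Proposition \ref{pr:rate} also clarifies the meaning of the divergence. Taking $\eta=0$ shows that, given (A2) and (A3), the uncentred norm diverges under $H_{0}$ as well, whenever $f_{0}$ is continuous and positive. The effect of long memory is seen in the rate. Indeed, let $\mathcal S_{B_{T}}$ be the statistic (\ref{eq:S}) computed from fully observed data. Under $H_{0}$, each periodogram operator has expected trace at most $(2\pi)^{-1}\sum_{\tau}\|\mathcal R_{\tau}\|_{1}$, and only $\mathcal O(T\sqrt{B_{T}})$ weights $w_{\lambda}$ are nonzero. Hence $E\|\mathcal S_{B_{T}}\|_{\mathcal S}=\mathcal O(\sqrt{B_{T}T})$. By Proposition \ref{pr:rate}, under $H_{1}$ the plug--in statistic still diverges a.s. after subtracting any centring operator of this null order.

\appendix
\section*{Appendix}

\section{Verification of the assumptions}
\label{app:hyp}

Theorem 3 of \cite{RC25} concerns a series that is stationary in time and space, observed as in Section \ref{sec:method}. It assumes $H_{1}$ with $l_{\alpha}>1/4$, and $X_{t}\in H^{s}(\Md)$ a.s. for some $s>d/2$. Up to rounding, $k(T)=T^{\widetilde\alpha}$ and $M(T)=T^{\gamma}$, where $\gamma>2\widetilde\alpha>0$ and
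\begin{equation}\label{eq:cf}
\min\{\gamma-\widetilde\alpha,\ 2s\widetilde\alpha/d\}>\max\{1+\beta,\ 2-\beta(2l_{\alpha}-1/2)\}.
\end{equation}
It also assumes the conditions of \cite[Theorem 4.2]{RC24}, numbered Theorem 2 in the arXiv version. These are $\int_{-\pi}^{\pi}\|\mathcal M_{\omega}\|_{1}^{2}|\omega|^{-2L_{\alpha}}d\omega<\infty$ and Assumption I of that paper, by which the fourth order cumulant kernels exist, are isotropic, and satisfy
\begin{equation}\label{eq:cum}
\sum_{t_{1},t_{2},t_{3}\in\mathbb Z}\|\cum(X_{t_{1}},X_{t_{2}},X_{t_{3}},X_{0})\|_{L^{2}(\Md^{4},\nu^{\otimes4})}^{2}<\infty.
\end{equation}

\smallskip\noindent\emph{Condition} (A1). Since $M_{0}$ is continuous, positive and slowly varying at zero, for each $\delta>0$ we have $c_{\delta}|\omega|^{\delta}\le M_{0}(\omega)\le C_{\delta}|\omega|^{-\delta}$ on $0<|\omega|\le\pi$. As $0<\alpha(0)<1/2$, (A1) holds for every $\eta\in(0,\alpha(0))$.

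\smallskip\noindent\emph{Condition} (A2). The fourth moment $E[X_{0}(x)^{4}]$, whose finiteness is presupposed in (\ref{eq:cum}), does not depend on $x$. So $Ea_{0}^{4}<\infty$ and, by Fubini's theorem, $\kappa(t_{1},t_{2},t_{3})$ is the integral of the kernel in (\ref{eq:cum}) with respect to the probability measure $\nu^{\otimes4}$. Its modulus is therefore at most the $L^{2}$ norm of that kernel.

\smallskip\noindent\emph{Condition} (A3). Since $\beta<1$ and $l_{\alpha}<1/2$, (\ref{eq:cf}) gives $\gamma>\gamma-\widetilde\alpha>3/2$. Hence $T^{\widetilde\alpha-\gamma}$ and $T^{1/2-\gamma}$ are summable.

\section{Proofs of the results}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:path}}
\label{pf:path}

By orthonormality, $\langle h,g_{T}\rangle=M^{-1}\sum_{i}h(Z_{i})$ for every $h$ in the span of $\phi_{1},\dots,\phi_{k}$. The vector $(\widehat X_{t}(Z_{i}))_{i\le M}=D(D'D)^{-}D'\mathbf Y_{t}$ is the orthogonal projection of $\mathbf Y_{t}$ onto the column space of $D$, which contains $(1,\dots,1)'$. It thus has the same sum of entries as $\mathbf Y_{t}$, and
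\begin{equation}\label{eq:id}
\langle\widehat X_{t},g_{T}\rangle=y_{t}.
\end{equation}

The vectors $v_{\lambda}=T^{-1/2}(e^{i\lambda t})_{0\le t<T}$, $\lambda\in\Lambda_{T}$, form an orthonormal basis of $\mathbb C^{T}$. Let $\Pi$ be the orthogonal projection onto the span of those with $|\lambda|\le\sqrt{B_{T}}/4$. For such $\lambda$ we have $w_{\lambda}=1$, because $B_{T}\le\sqrt{B_{T}}/4$ places $[\lambda-B_{T},\lambda+B_{T}]$ inside the interval of integration in (\ref{eq:S}). From (\ref{eq:S}) and (\ref{eq:id}),
\begin{equation}\label{eq:low}
\|g_{T}\|^{2}\|\Sh\|_{\mathcal S}\ge\langle\Sh g_{T},g_{T}\rangle
=\frac1{T^{3/2}}\sum_{\lambda\in\Lambda_{T}}w_{\lambda}\Big|\sum_{t=0}^{T-1}y_{t}e^{-i\lambda t}\Big|^{2}
\ge\frac{|\Pi\mathbf y_{T}|^{2}}{\sqrt T}.
\end{equation}

Let $U$ be the cyclic shift $(Ux)_{t}=x_{(t+1)\bmod T}$, and put $H=((I+U)/2)^{m}$. Since $n+m\le T$, the first $n$ entries of $H\mathbf a_{T}$ are $u_{0},\dots,u_{n-1}$. Also, $Hv_{\lambda}=((1+e^{i\lambda})/2)^{m}v_{\lambda}$. By (\ref{eq:gain}), these eigenvalues have modulus at most one, and at most $e^{-mB_{T}/128}$ when $|\lambda|>\sqrt{B_{T}}/4$. Therefore
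\[
\sqrt{V_{n,m}}\le|H\mathbf a_{T}|\le|\Pi\mathbf a_{T}|+e^{-mB_{T}/128}|\mathbf a_{T}|
\le|\Pi\mathbf y_{T}|+|\mathbf e_{T}|+e^{-mB_{T}/128}|\mathbf a_{T}|.
\]
Together with (\ref{eq:low}), this is (\ref{eq:path}). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:design}}
\label{pf:design}

For $j\ge2$, $\phi_{j}(Z_{i})$ has mean zero and variance one. Hence
\[
\|g_{T}\|^{2}-1=\sum_{j=2}^{k}\Big(\frac1M\sum_{i=1}^{M}\phi_{j}(Z_{i})\Big)^{2}
\]
is nonnegative and has expectation $(k-1)/M$. Next,
\[
e_{t}=\frac1M\sum_{i=1}^{M}\big(X_{t}(Z_{i})-a_{t}\big)+\frac1M\sum_{i=1}^{M}\varepsilon_{i,t}.
\]
Given $X$, the terms of the first sum are independent and centred, with variance at most $\|X_{t}\|^{2}$. Thus $Ee_{t}^{2}\le2(E\|X_{0}\|^{2}+\sigma^{2})/M$. By (A3),
\[
E\sum_{T}\Big[\big(\|g_{T}\|^{2}-1\big)+T^{-1/2}|\mathbf e_{T}|^{2}\Big]\le C\sum_{T}\frac{k(T)+\sqrt T}{M(T)}<\infty.
\]
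This nonnegative series converges a.s., so its terms tend to zero a.s. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:mom}}
\label{pf:mom}

The stationary series $u_{t}$ has spectral density $\cos^{2m}(\omega/2)f_{0}(\omega)$. For $0<|\omega|\le m^{-1/2}$ we have $\cos^{2m}(\omega/2)\ge1-m\omega^{2}/4\ge3/4$ and $f_{0}(\omega)\ge c_{0}m^{\eta/2}$. Hence $EV_{n,m}=nEu_{0}^{2}\ge c_{0}\,n\,m^{(\eta-1)/2}$.

For the variance, put $r(t)=E[u_{t}u_{0}]$ and $K(t)=\cum(u_{t},u_{t},u_{0},u_{0})$, so that $\operatorname{Cov}(u_{t}^{2},u_{0}^{2})=2r(t)^{2}+K(t)$. Parseval's identity gives $\sum_{t}r(t)^{2}\le2\pi\int_{-\pi}^{\pi}f_{0}^{2}$. By multilinearity of cumulants and Jensen's inequality for the probability weights $p_{j}$,
\[
K(t)^{2}\le\sum_{i,j,h,l=0}^{m}p_{i}p_{j}p_{h}p_{l}\,\kappa(t+i-l,\,t+j-l,\,h-l)^{2}.
\]
Fourier inversion and (\ref{eq:gain}) give $p_{j}\le(2\pi)^{-1}\int_{\mathbb R}e^{-m\omega^{2}/8}d\omega\le m^{-1/2}$, so $p_{j}p_{h}\le1/m$. For fixed $i,l$, the map $(t,j,h)\mapsto(t+i-l,\,t+j-l,\,h-l)$ is injective. Summing first over $(t,j,h)$ and then over $(i,l)$, we obtain $\sum_{t}K(t)^{2}\le\|\kappa\|_{\ell^{2}}^{2}/m$. By the Cauchy--Schwarz inequality,
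\[
\Var V_{n,m}\le n\sum_{|t|<n}\big(2r(t)^{2}+|K(t)|\big)
\le n\Big(4\pi\int_{-\pi}^{\pi}f_{0}^{2}+\sqrt{2n/m}\,\|\kappa\|_{\ell^{2}}\Big).
\]
Since $m\le n$, this is at most $Cn^{3/2}m^{-1/2}$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}
\label{pf:main}

Lemma \ref{lem:mom} and Chebyshev's inequality give
\begin{equation}\label{eq:cheb}
P\big(V_{n,m}<\tfrac12EV_{n,m}\big)\le C\,n^{-1/2}m^{1/2-\eta}.
\end{equation}
Take $m=n$. The right--hand side is $Cn^{-\eta}$, which is summable over the powers of two. By the Borel--Cantelli lemma, a.s. $V_{n,n}\ge c\,n^{(1+\eta)/2}$ for all sufficiently large powers of two $n$.

For each $T\ge2$, let $n$ be the power of two with $2n\le T<4n$. Then, a.s.,
\begin{equation}\label{eq:main}
T^{-1/4}\sqrt{V_{n,n}}\ge c\,T^{\eta/4}\quad\mbox{for all sufficiently large }T.
\end{equation}
Moreover, $nB_{T}\ge T^{1-\beta}/4$ and $E|\mathbf a_{T}|^{2}=TEa_{0}^{2}$. Hence $E\sum_{T}e^{-nB_{T}/64}|\mathbf a_{T}|^{2}<\infty$, and $e^{-nB_{T}/128}|\mathbf a_{T}|\to0$ a.s. Dividing (\ref{eq:path}) by $T^{1/4}$, and applying (\ref{eq:main}) and Lemma \ref{lem:design}, we conclude that
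\[
(1+o(1))\,\|\Sh\|_{\mathcal S}^{1/2}\ge c\,T^{\eta/4}-o(1)\quad\mbox{a.s.}
\]
This proves the first assertion. The second follows from Appendix \ref{app:hyp}. \hfill$\square$

\subsection{Proof of Proposition \ref{pr:rate}}
\label{pf:rate}

Keep $n$ as in \ref{pf:main}, and take $m=\lceil n^{\theta}\rceil\le n$. The bound (\ref{eq:cheb}) is at most $Cn^{-(1-\theta)/2}$, again summable over the powers of two. So, a.s., $T^{-1/2}V_{n,m}\ge c\,T^{[1-\theta(1-\eta)]/2}$ for all sufficiently large $T$, and this exponent is positive. Since $mB_{T}\ge T^{\theta-\beta}/4$, the last term of (\ref{eq:path}) tends to zero a.s., as before. Lemmas \ref{lem:path} and \ref{lem:design} give the first assertion.

If $\eta>0$, choose $\theta\in(\beta,1)$ with $\theta(1-\eta)<\beta$. The second assertion follows because $\sqrt{B_{T}T}=T^{(1-\beta)/2}$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Brillinger81} Brillinger, D.R. (1981). \emph{Time Series: Data Analysis and Theory}, expanded edition. Holden--Day, San Francisco.

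\bibitem{Etemadi81} Etemadi, N. (1981). An elementary proof of the strong law of large numbers. \emph{Z. Wahrsch. Verw. Gebiete} 55, 119--122.

\bibitem{LRS20} Li, D., Robinson, P.M. and Shang, H.L. (2020). Long-range dependent curve time series. \emph{J. Amer. Statist. Assoc.} 115, 957--971.

\bibitem{Newey97} Newey, W.K. (1997). Convergence rates and asymptotic normality for series estimators. \emph{J. Econometrics} 79, 147--168.

\bibitem{PT13} Panaretos, V.M. and Tavakoli, S. (2013). Fourier analysis of stationary time series in function space. \emph{Ann. Statist.} 41, 568--603.

\bibitem{PS19} Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. \emph{J. Appl. Probab.} 56, 1168--1186.

\bibitem{Robinson94} Robinson, P.M. (1994). Semiparametric analysis of long-memory time series. \emph{Ann. Statist.} 22, 515--539.

\bibitem{RM22} Ruiz-Medina, M.D. (2022). Spectral analysis of multifractional LRD functional time series. \emph{Fract. Calc. Appl. Anal.} 25, 1426--1458.

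\bibitem{RC24} Ruiz-Medina, M.D. and Crujeiras, R.M. (2024). Testing LRD in the spectral domain for functional time series in manifolds. arXiv:2411.07731.

\bibitem{RC25} Ruiz-Medina, M.D. and Crujeiras, R.M. (2025). Long range dependence spectral testing from discretely observed functional time series in manifolds. arXiv:2511.00518.

\end{thebibliography}

\end{document}
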